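\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cw}{\mathtt{cw}}
\newcommand{\fix}{\mathtt{fix}}
\newcommand{\Rel}{\mathtt{rel}}
\newcommand{\feat}{\mathtt{feat}}
\newcommand{\nxt}{\mathtt{next}}
\newcommand{\alt}{\mathtt{alt}}
\newcommand{\first}{\mathtt{first}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\defProblem}[3]{\begin{center}\fbox{\begin{minipage}{33em}
\textsc{Problem}: #1\par\textsc{Input}: #2\par\textsc{Output}: #3
\end{minipage}}\end{center}}

\title{Relevant, Necessary and Useful Features of Categorical Classifiers:\\
Tight Bounds and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
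\maketitle

\begin{abstract}
A feature is \emph{relevant} for a prediction if it belongs to one of its sufficient reasons, and \emph{useful} if the model depends on it at all. We determine, up to absolute constants, how many useful features a model can have when each prediction has at most $r$ relevant ones. With binary features and two classes the answer is $\Theta(2^r/r)$, and Hamming codes attain it. With $q$-valued features, in every other case (that is, $q\ge3$ or at least three classes), it is $\Theta(q^{r-1})$. We also settle two of the three algorithmic questions left open by Capdevielle and Cifuentes. First, relevancy is NP-complete for OBDDs, even for models that have a small OBDD under every feature order, and the width of the diagram corresponds to the space of a nondeterministic polynomial-time machine. Second, all necessary features of a prediction can be found in linear time for arbitrary binary decision diagrams and for d-DNNF circuits.
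\end{abstract}

\section{Introduction}

Classifiers take part in decisions that people are entitled to question, and a basic task of explainable AI is to say which features such a decision rests on. The logic-based approach starts from \emph{sufficient reasons}, the minimal sets of features whose values force the prediction. A feature is \emph{relevant} if it appears in some sufficient reason, and \emph{necessary} if it appears in all of them \cite{audemard,huang23}.

Both notions concern a single prediction. Capdevielle and Cifuentes \cite{cc} add a global one: a feature is \emph{useful} if changing it alters the class of some entity. They prove that a feature is useful exactly when it is relevant for some prediction. This suggests a quantitative question. Suppose that every prediction comes with a short list of relevant features. How many features can the model be using in total?

They also leave three algorithmic problems open: the complexity of relevancy for OBDDs, linear-time computation of all necessary features beyond read-once diagrams, and the complexity of usefulness for FBDDs and d-DNNFs.

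\paragraph{Our contributions}
Our main theorem answers the quantitative question. Consider a model with binary features and two classes. For a useful feature $y$, let $r_y$ be the size of the longest list of relevant features in which $y$ appears. We prove that
\[
\sum_{y\text{ useful}} r_y\,2^{-r_y}=O(1)
\]
(Theorem~\ref{thm:packing}). Hence lists of length at most $r$ allow only $O(2^r/r)$ useful features, and a construction from Hamming codes shows that this order is attained. Equivalently, every such model with $u$ useful features makes a prediction with at least $\log_2u+\log_2\log_2u-O(1)$ relevant features, and both terms are optimal. The factor $1/r$ is a sphere-packing effect, and it disappears with a third class or a third feature value. In those cases the answer for $q$-valued features is $\Theta(q^{r-1})$ (Theorem~\ref{thm:all}).

We then solve the first two algorithmic problems. Relevancy is NP-complete for OBDDs, whichever feature order is prescribed (Theorem~\ref{thm:np}). At width $w$ it takes time $2^w$ times a polynomial, and it captures nondeterministic polynomial time with space $\Theta(w)$ once $w$ is at least logarithmic (Theorem~\ref{thm:width}). All necessary features can be computed in linear time for unrestricted binary decision diagrams and for d-DNNFs (Theorems~\ref{thm:bdd} and~\ref{thm:ddnnf}). We do not settle the third problem.

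\paragraph{Related work}
In Boolean function theory the useful features are called the relevant variables, and the largest number of necessary features of a prediction is the sensitivity $s$. Simon \cite{simon} bounded the number of useful features by $s4^s$. Wellens \cite{wellens} bounded it by $4^C/2$, where $C$ is the certificate complexity. The relevant features form a certificate, so this gives $4^r/2$ for our question, the best bound we know of from earlier work. Our proofs use the bounds in terms of polynomial degree due to Chiarelli, Hatami and Saks \cite{chs} and Valyuzhenich \cite{val}. Degree alone cannot give the factor $1/r$, since a function of degree $r$ can depend on $2^r-1$ variables. Hamming codes were combined with the address function by Pr\=usis and Vihrovs \cite{pv}, for a different measure.

Relevancy is tractable for decision trees \cite{audemard,huang21,cc}, in NP for SDDs \cite{huang22}, and NP-hard for FBDDs \cite{huang23}. The last reduction selects one literal per clause and detects inconsistent selections. We use the same idea, but accept only the inconsistent selections of size two, which lets a single feature order serve both tasks. The link between narrow formulas and nondeterministic space goes back to Monien and Sudborough \cite{ms}.

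Linear-time algorithms for all necessary features were given in \cite{cc} for decision trees and FBDDs. For \emph{smooth} d-DNNFs such an algorithm follows from the differentiation method of Darwiche \cite{darwiche}. Ours is a Boolean version of his backward pass that needs no smoothing.

\paragraph{Organization}
Section~\ref{sec:def} fixes the terminology, and Section~\ref{sec:aux} relates the sufficient reasons of different entities. Section~\ref{sec:main} treats relevant, necessary and useful features in turn; its subsections can be read independently. Section~\ref{sec:conc} lists what remains open.

\section{Definitions}\label{sec:def}

We follow the notation of \cite{cc}, with categorical features only. There is a finite set $X$ of features, each with a finite domain of at least two values. An \emph{entity} assigns a value to every feature, and a \emph{$k$-class model} $M$ maps entities to $\{0,\dots,k-1\}$. The model is \emph{boolean} if $k=2$, and \emph{binary} if all domains are $\{0,1\}$.

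For $S\subseteq X$, let $\cw(e,S)$ be the set of entities that agree with $e$ on $S$. We call it a \emph{subcube}, and write $\fix(\cw(e,S))=S$ for its set of fixed features.

\begin{definition}[Reasons and features]
A set $S\subseteq X$ is a \emph{reason} for $M(e)$ if $M$ is constant on $\cw(e,S)$. The inclusion-minimal reasons are the \emph{sufficient reasons}, and form the family $SR(M,e)$. The features in their union $\Rel(e)$ are \emph{relevant} for $M(e)$, and those in their intersection are \emph{necessary}. A feature is \emph{useful} if two entities that differ only in that feature receive different classes.
\end{definition}

We use two facts from \cite{cc}. A feature is necessary for $M(e)$ if and only if some change of its value alone alters $M(e)$. A feature is useful if and only if it is relevant for some entity. We write $U(M)$ for the set of useful features, and put
\[
r(M)=\max_e|\Rel(e)|,\qquad
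r_y=\max\{|\Rel(e)|:y\in\Rel(e)\}\quad\text{for }y\in U(M).
\]

For binary features, $e^B$ is the entity obtained from $e$ by flipping the features in $B$, and $e^x$ means $e^{\{x\}}$. The set $B$ is \emph{contrastive} at $e$ if $M(e^B)\ne M(e)$. It is \emph{minimal} if no proper subset is contrastive.

\begin{definition}[Decision diagrams]
A \emph{decision diagram} is a rooted acyclic graph whose leaves carry classes. Each internal node $v$ tests a binary feature $\feat(v)$ and has one outgoing edge for each value. A feature may be tested several times along a path; if this never happens, the diagram is an FBDD.

An \emph{OBDD} with order $x_1,\dots,x_n$ has levels $V_0,\dots,V_n$. The level $V_0$ consists of the root, the nodes of $V_{i-1}$ test $x_i$ and have their children in $V_i$, and $V_n$ consists of leaves. Its \emph{width} is $\max_i|V_i|$.
\end{definition}

An ordered diagram that skips features can be put in this form in polynomial time. Once an entity $e$ is fixed, $\nxt(v)$ denotes the child of $v$ selected by $e$, and $\alt(v)$ the child selected by the opposite value.

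\begin{definition}[d-DNNF \cite{dm}]
A \emph{d-DNNF} is a circuit of $\wedge$ and $\vee$ gates over literals and constants with two properties. The children of an $\wedge$ gate mention disjoint sets of features (decomposability), and no entity satisfies two children of an $\vee$ gate (determinism).
\end{definition}

The size $|D|$ of a diagram or circuit counts its nodes and edges. Linear running times refer to the usual RAM model.

\section{Auxiliary results}\label{sec:aux}

The first lemma is the known duality between sufficient reasons and contrastive sets \cite{ignatiev}.

\begin{lemma}[Duality]\label{lem:dual}
Let $M$ be binary. The family $SR(M,e)$ determines the minimal contrastive sets at $e$. A feature is relevant for $M(e)$ if and only if it belongs to one of them.
\end{lemma}

\begin{proof}
A set is a reason exactly when it meets every minimal contrastive set. Thus the minimal contrastive sets are the minimal $B$ for which $X\setminus B$ contains no sufficient reason. This proves the first claim.

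If $x\in S\in SR(M,e)$, then $S\setminus\{x\}$ misses some minimal contrastive set, which must contain $x$. Conversely, let $x$ belong to a minimal contrastive set $B$. Then $(X\setminus B)\cup\{x\}$ is a reason. A sufficient reason inside it meets $B$, and so contains $x$.
\end{proof}

Call $\cw(e,S)$ a \emph{prime} of $M$ if $S\in SR(M,e)$, and let $\Pi(e)$ be the set of primes that contain $e$. If $e'\in\cw(e,S)$, then $\cw(e',S')=\cw(e,S')$ for all $S'\subseteq S$. A prime therefore gives a sufficient reason for each of its members, and
\begin{equation}\label{eq:primes}
SR(M,e)=\{\fix(P):P\in\Pi(e)\}.
\end{equation}

\begin{lemma}[Expansion]\label{lem:expand}
Let $\psi$ be any real function on sets of primes. Then $e\mapsto\psi(\Pi(e))$ is a linear combination of indicator functions of subcubes $\cw(e_i,S_i)$ with $S_i\subseteq\Rel(e_i)$.
\end{lemma}

\begin{proof}
The value $\psi(\Pi(e))$ is a function of the bits $[e\in P]$, one for each prime $P$, and hence a multilinear polynomial in them. Each monomial is the indicator of an intersection of primes. If that intersection contains an entity $e_i$, it equals $\cw(e_i,S_i)$, where $S_i$ is the union of the fixed sets of those primes. By \eqref{eq:primes}, $S_i\subseteq\Rel(e_i)$.
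\end{proof}

Call $e$ \emph{saturated} if no entity $e'$ has $\Pi(e')\supsetneq\Pi(e)$. In that case we call $\cw(e,\Rel(e))$ a \emph{cell}.

\begin{lemma}[Cells]\label{lem:cells}
Let $M$ be binary.
\begin{enumerate}
\item[(i)] For every entity $e$ there is a cell $Q$ with $\Rel(e)\subseteq\fix(Q)$.
\item[(ii)] Distinct cells are disjoint.
\item[(iii)] If $Q$ is a cell and $y\in\fix(Q)$, there is a subcube $K$ with $\fix(K)=\fix(Q)$ such that $y$ is necessary at every entity of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take a saturated $e^*$ with $\Pi(e^*)\supseteq\Pi(e)$ and apply \eqref{eq:primes}.

Now let $e$ be saturated, with cell $Q$. The cell is the intersection of the primes in $\Pi(e)$, so it consists of the entities $e'$ with $\Pi(e')\supseteq\Pi(e)$. By saturation, $Q=\{e':\Pi(e')=\Pi(e)\}$, which gives (ii).

All entities of $Q$ thus have the same sufficient reasons. By Lemma~\ref{lem:dual}, a single set $B\ni y$ is minimal contrastive at all of them. For $e'\in Q$ we have $M(e'^{B})\neq M(e')=M(e'^{B\setminus\{y\}})$. Hence $K=\{e'^B:e'\in Q\}$ satisfies (iii).
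\end{proof}

The next lemma says that relevancy spreads to a ball of radius one around an entity where the feature is necessary. It needs both two values and two classes.

\begin{lemma}[Neighbours]\label{lem:nbr}
Let $M$ be boolean and binary, let $y$ be necessary for $M(e)$, and let $x\ne y$ be any feature. Then $y$ is relevant at $e^x$ or at $e^{\{x,y\}}$.
\end{lemma}

\begin{proof}
If $M(e^x)\ne M(e^{\{x,y\}})$, then $y$ is necessary at both entities. Otherwise their common class equals $M(e)$ or $M(e^y)$, since these are the two classes. Exchanging $e$ and $e^y$ if needed, assume that it equals $M(e)$. At $e^x$, neither $\{x\}$ nor $\{y\}$ is contrastive, while $\{x,y\}$ is. Lemma~\ref{lem:dual} finishes the proof.
\end{proof}

We also need two results from the literature. For $g:\{0,1\}^L\to\{0,1\}$ and $y\in U(g)$, let $\deg_y(g)$ be the largest degree of a monomial containing $y$ in the real multilinear polynomial of $g$.

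\begin{theorem}[{\cite{chs}; see also \cite[Section 3.3]{wellens}}]\label{thm:chs}
Every $g:\{0,1\}^L\to\{0,1\}$ satisfies $\sum_{y\in U(g)}2^{-\deg_y(g)}\le7$.
\end{theorem}

\begin{theorem}[\cite{val}]\label{thm:val}
Let $q\ge3$, and let $g:\mathbb Z_q^n\to\{0,1\}$ have degree at most $d$, meaning that it is a linear combination of functions of at most $d$ coordinates. Then
\[
|U(g)|\le \frac{2q(q^2+4q+1)}{(q-1)^4}\,q^d\le 25\,q^{d-1}.
\]
\end{theorem}

\section{Main results}\label{sec:main}

\subsection{Relevant features}

The first problem left open in \cite{cc} is the following.

\defProblem{$\textsc{Relevant}_{\textsc{OBDD}}$}
{An OBDD $D$ over $X$, an entity $e$ and a feature $x$.}
{Whether $x\in\Rel(e)$.}

In both reductions below we identify an entity with its set of features of value $1$. We take $e=\emptyset$, which the model will reject. The contrastive sets at $e$ are then exactly the accepted sets.

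\begin{theorem}\label{thm:np}
$\textsc{Relevant}_{\textsc{OBDD}}$ is NP-complete. It remains so for a family of models for which an OBDD of width $O(|X|)$ can be built in polynomial time under any prescribed order.
\end{theorem}

\begin{proof}
Membership in NP follows from Theorem~\ref{thm:width}(a) below. For hardness we reduce from \textsc{Independent Set}. Given a graph $(V,E)$ and an integer $k\ge1$, let $X=V\cup\{x\}$. The model accepts exactly the following sets:
\begin{itemize}
\item the edges $\{u,v\}\in E$;
\item the sets $\{x\}\cup I$ with $I\subseteq V$ and $|I|=k$.
\end{itemize}
A set of the second kind is a minimal accepted set if and only if $I$ contains no edge. By Lemma~\ref{lem:dual}, $x$ is relevant if and only if there is an independent set of size $k$.

Under any order, the diagram stores the value of $x$, once it has been read, and the number of vertices seen with value $1$. When this number is one it also stores the vertex. When it is two it stores whether the two vertices are adjacent. This takes $O(|V|)$ nodes per level.
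\end{proof}

Hardness passes to every language into which OBDDs translate in polynomial time, such as SDDs and structured d-DNNFs. The next theorem shows how the complexity depends on the width.

\begin{theorem}[Width and space]\label{thm:width}
\leavevmode
\begin{enumerate}
\item[(a)] For an OBDD $D$ of width $w$, all relevant features of a prediction can be computed in time $2^w|D|^{O(1)}$. Relevancy can also be decided nondeterministically in polynomial time and space $O(w+\log|D|)$.
\item[(b)] Suppose that a nondeterministic Turing machine accepts a language in polynomial time and work space $\sigma(m)$ on inputs of length $m$, where $\sigma(m)$ is computable in time polynomial in $m$. Then the language reduces in polynomial time to $\textsc{Relevant}_{\textsc{OBDD}}$ on diagrams of width $O(\sigma(m)+\log m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $B\subseteq\{x_1,\dots,x_i\}$, let $v(B)\in V_i$ be the node reached by $e^B$, and let $W(B)=\{v(B'):B'\subsetneq B\}$. At level $0$ the pair $(v,W)$ consists of the root and the empty set. Passing to the next level, it becomes
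\[
\begin{array}{ll}
\bigl(\nxt(v),\ \nxt(W)\bigr)&\text{if $x_{i+1}$ is left out of $B$},\\[2pt]
\bigl(\alt(v),\ \nxt(W)\cup\alt(W)\cup\{\nxt(v)\}\bigr)&\text{if $x_{i+1}$ is added to $B$}.
\end{array}
\]
At the last level, $B$ is minimal contrastive exactly when $v$ has a class other than $D(e)$ and all nodes of $W$ have class $D(e)$. So $x$ is relevant if and only if such a pair can be reached by choices that add $x$ to $B$. There are at most $w2^w$ pairs per level, which gives the deterministic bound. A nondeterministic machine guesses the choices and stores only the current pair.

(b) We first build a CNF formula $\varphi$ that is satisfiable if and only if the machine accepts. Let halting configurations repeat, so that all runs have the same polynomial length $t\ge2$. A set $Z_i$ of variables encodes the configuration at time $i$ and the transition taken. Its \emph{control part} holds the state, the head positions and the transition, in $O(\log m)$ bits. The rest holds the work tape. Thus $|Z_i|\le p$ for some $p=O(\sigma(m)+\log m)$.

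With the input fixed, correctness of a step is a conjunction of conditions, each involving the two control parts and the old and new contents of one tape square. Each condition has $O(\log m)$ variables, and so has a CNF of polynomial size. The initial and accepting conditions are handled in the same way. Every clause of $\varphi$ can then be assigned to a step $i<t$ so that its variables lie in $Z_i\cup Z_{i+1}$.

The model has a feature $x$ and the following \emph{groups} of features: $\{z^0,z^1\}$ for each variable $z$, and $\{(C,\ell):\ell\in C\}$ for each clause $C$. A \emph{conflict} is a pair $\{z^b,(C,\ell)\}$ in which $\ell$ is a literal of $z$ falsified by $z=b$. The model accepts exactly the following sets:
\begin{itemize}
\item the conflicts;
\item the sets consisting of $x$ and one feature from each group.
\end{itemize}
A set of the second kind is a minimal accepted set if and only if it contains no conflict. This means that it chooses an assignment together with a true literal in every clause. Hence $x$ is relevant if and only if $\varphi$ is satisfiable.

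The diagram reads $x$ and then the groups of $Z_1$. After that, for $i=1,\dots,t-1$, it reads the groups of $Z_{i+1}$ followed by the groups of the clauses of step $i$. If $x=1$, it needs two states, recording whether a feature of the current group has been chosen. If $x=0$, it needs one state for ``nothing chosen'' and one for ``exactly a conflict chosen''. It also needs a state ``only $z^b$ chosen'' for each feature $z^b$ that has been read and is in conflict with an unread feature. Such variables $z$ lie in two consecutive sets $Z_i$, so there are at most $4p$ of these states. Everything else goes to a rejecting state. The width is at most $4p+5$.
\end{proof}

\begin{corollary}
Let $n=|X|$. Relevancy is in P for OBDDs of width $O(\log n)$, and is NP-complete for OBDDs of width at most $n^\varepsilon$, for every fixed $\varepsilon>0$. If it is in P for width at most $g(n)\log n$, with $g$ nondecreasing and unbounded, then every language as in Theorem~\ref{thm:width}(b) with $\sigma(m)=o(g(m)\log m)$ is in P.
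\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:width}(a). Adding features that the model ignores changes neither the width nor the relevancy of $x$. For the second claim, pad the instances of Theorem~\ref{thm:np} polynomially. For the third, pad those of Theorem~\ref{thm:width}(b) until $n\ge m$. Their width is then at most $g(n)\log n$ for all large $m$.
\end{proof}

\subsection{Necessary features}

For a binary model, finding all necessary features amounts to computing $M(e^x)$ for every $x\in X$. The algorithm of \cite{cc} for FBDDs relies on the fact that a path never returns to the flipped feature. In a general diagram it may return many times, so we jump directly from one test of that feature to the next.

\begin{theorem}\label{thm:bdd}
Given any decision diagram $D$ over binary features $X$ and an entity $e$, all necessary features for $D(e)$ can be computed in time $O(|X|+|D|)$.
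\end{theorem}

\begin{proof}
The edges from $v$ to $\nxt(v)$ form a forest whose roots are the leaves of $D$. For a node $u$ and a feature $x$, let $\first(u,x)$ be the first node in the sequence $u,\nxt(u),\nxt(\nxt(u)),\dots$ that tests $x$ or is a leaf. We need $\first(\alt(v),\feat(v))$ for each internal node $v$, and $\first(\rho,x)$ for each feature $x$, where $\rho$ is the root of $D$.

Store each query at its first argument and traverse the forest depth-first from its roots. Keep one stack per feature. An internal node is pushed on the stack of its feature when it is entered, and popped when it is left. Just after $u$ is entered, $\first(u,x)$ is the top of the stack of $x$, or the root of the current tree if that stack is empty. All queries are thus answered in linear time.

For a leaf $v$, let $\out(v)$ be its class. For an internal node $v$, let $\out(v)$ be the class reached from $v$ by the entity $e^{\feat(v)}$. This entity follows $\alt$ at nodes that test $\feat(v)$ and $\nxt$ at all others, so
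\[
\out(v)=\out\bigl(\first(\alt(v),\feat(v))\bigr).
\]
One pass in reverse topological order computes these values. Finally, $D(e^x)=\out(\first(\rho,x))$.
\end{proof}

\begin{theorem}\label{thm:ddnnf}
Given a d-DNNF $D$ over $X$ and an entity $e$, all necessary features for $D(e)$ can be computed in time $O(|X|+|D|)$.
\end{theorem}

\begin{proof}
Evaluate all gates on $e$. Then mark gates from the output downwards. The output is marked, a marked $\vee$ gate marks all its children, and a marked $\wedge$ gate marks a child if all its other children are true. Counting the false children of each gate makes this linear. Let $A$ be the set of features that have a marked literal which is false under $e$. If $D(e)=1$, let $T$ be the set of features that have a literal reachable from the output along true gates, the literal included. It suffices to show that
\[
D(e^x)=1\iff x\in A,\ \text{ or }\ D(e)=1\text{ and }x\notin T.
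\]

Suppose that $x\in A$, and take a path along which the marks reach the false literal of $x$. This literal is true under $e^x$. At each $\wedge$ gate of the path, the other children are true under $e$ and, by decomposability, do not mention $x$. So the whole path is true under $e^x$. If instead $D(e)=1$ and $x\notin T$, then all gates reachable from the output along true gates stay true under $e^x$.

Conversely, suppose that $D(e^x)=1$. Starting at the output, keep all children of each $\wedge$ gate, and the child of each $\vee$ gate that is true under $e^x$. If this subcircuit contains a literal of $x$, consider a path to it. The other children of its $\wedge$ gates do not mention $x$, so they are true under $e$. The path is therefore marked, and $x\in A$. Otherwise the whole subcircuit is true under $e$. By determinism, it is exactly the part of $D$ reachable along gates true under $e$. Hence $D(e)=1$ and $x\notin T$.
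\end{proof}

\subsection{Useful features}

We now bound the number of useful features by the number of relevant ones. The plan is to split the features at random into two halves. In one half, Lemma~\ref{lem:nbr} surrounds each useful feature with a ball of radius one, which gains a factor proportional to $r_y$. In the other half, Theorem~\ref{thm:chs} limits how much these balls can overlap.

\begin{theorem}[Packing inequality]\label{thm:packing}
Every boolean binary model $M$ satisfies
\[
\sum_{y\in U(M)}r_y\,2^{-r_y}\le449.
\]
\end{theorem}

\begin{proof}
Fix for now a partition $X=H\cup L$. For $y\in U(M)\cap L$ put
\[
d_y=\max\{|\Rel(e)\cap L|:y\in\Rel(e)\}.
\]
Then $d_y\le r_y$. By Lemma~\ref{lem:cells}(i), $d_y$ is also the maximum of $|\fix(Q)\cap L|$ over the cells $Q$ that fix $y$. Write entities as pairs $(a,z)\in\{0,1\}^H\times\{0,1\}^L$. Say that $a$ \emph{sees} $y\in L$ if $y\in\Rel(a,z)$ for some $z$.

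\medskip\noindent
\emph{Step 1: no $a$ sees too much.} We claim that for every $a\in\{0,1\}^H$,
\begin{equation}\label{eq:overlap}
\sum_{y\in L:\ a\text{ sees }y}2^{-d_y}\le14 .
\end{equation}
Let $\psi$ assign an independent uniform bit to every set of primes, and define $g(z)=\psi(\Pi(a,z))$.

If $a$ sees $y$, then some entity $(a,z)$ lies in a prime that fixes $y$. The entity $(a,z^y)$ lies outside that prime, so $\Pi(a,z)\ne\Pi(a,z^y)$. Thus $y\in U(g)$ with probability at least $1/2$.

Expand $\psi\circ\Pi$ as in Lemma~\ref{lem:expand} and substitute $a$. Each term becomes a function of the features in $S_i\cap L$, where $S_i\subseteq\Rel(e_i)$. A monomial containing $y$ can only come from a term with $y\in S_i$, and such a term has $|S_i\cap L|\le d_y$. Hence $\deg_y(g)\le d_y$ for all $y\in U(g)$, and Theorem~\ref{thm:chs} gives $\sum_{y\in U(g)}2^{-d_y}\le7$. Taking the expectation over $\psi$ proves \eqref{eq:overlap}.

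\medskip\noindent
\emph{Step 2: each feature is seen from a ball.} We claim that for $y\in U(M)\cap L$ and uniformly random $a$,
\begin{equation}\label{eq:ball}
\Pr[a\text{ sees }y]\ge(1+r_y-d_y)\,2^{-(r_y-d_y)} .
\end{equation}
Take a cell $Q$ that fixes $y$ and has $|\fix(Q)\cap L|=d_y$. Put $h=|\fix(Q)\cap H|$, so that $h\le r_y-d_y$. Let $K$ be the subcube given by Lemma~\ref{lem:cells}(iii). Its projection $K'$ to $\{0,1\}^H$ is a subcube with $h$ fixed features, and every $a\in K'$ sees $y$.

Suppose that $a$ disagrees with $K'$ on exactly one fixed feature $x$. Then some $e\in K$ projects to $a^x$. By Lemma~\ref{lem:nbr}, $y$ is relevant at $e^x$ or at $e^{\{x,y\}}$. Both entities project to $a$, because $y\in L$. So this $a$ also sees $y$.

The probability is therefore at least $(1+h)2^{-h}$. This expression is nonincreasing on the nonnegative integers, which proves \eqref{eq:ball}.

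Averaging \eqref{eq:overlap} over $a$ and applying \eqref{eq:ball}, we obtain for every partition
\begin{equation}\label{eq:split}
\sum_{y\in U(M)\cap L}(1+r_y-d_y)\,2^{-r_y}\le14 .
\end{equation}

\medskip\noindent
\emph{Step 3: features fixed by many cells.} Call $y\in U(M)$ \emph{heavy} if more than $r_y^2$ cells fix it, and \emph{light} otherwise. A cell $Q$ that fixes $y$ has $|\fix(Q)|\le r_y$. Therefore
\begin{equation}\label{eq:heavy}
\sum_{y\text{ heavy}}r_y2^{-r_y}
\le\sum_{y\text{ heavy}}\ \sum_{Q:\,y\in\fix(Q)}\frac{2^{-|\fix(Q)|}}{|\fix(Q)|}
\le\sum_Q2^{-|\fix(Q)|}\le1 .
\end{equation}
The last inequality holds because the cells are disjoint.

\medskip\noindent
\emph{Step 4: a random partition.} Put each feature in $L$ independently with probability $1/2$. Fix a light feature $y$, write $t=r_y$, and condition on $y\in L$. We claim that
\begin{equation}\label{eq:light}
\mathbb E[\,1+t-d_y\mid y\in L\,]\ge t/16 .
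\end{equation}
For $t\le16$ this follows from $d_y\le t$, so let $t>16$. For each of the at most $t^2$ cells $Q$ that fix $y$, put
\[
N_Q=|(\fix(Q)\setminus\{y\})\cap L|-t/2 .
\]
The count in this expression is a sum of fewer than $t$ independent fair bits. Hence $\mathbb E\exp(\lambda N_Q)\le\exp(\lambda^2t/8)$ for every $\lambda>0$. By Jensen's inequality,
\[
\mathbb E\max_QN_Q\le\frac1\lambda\ln\sum_Q\mathbb E\exp(\lambda N_Q)
\le\frac{2\ln t}{\lambda}+\frac{\lambda t}{8}.
\]
For $\lambda=4\sqrt{(\ln t)/t}$ the right side equals $\sqrt{t\ln t}$, which is less than $7t/16$ when $t>16$. Since $1+t-d_y=t/2-\max_QN_Q$, this proves \eqref{eq:light}.

Now take the expectation of \eqref{eq:split} and discard the terms of the heavy features, which are nonnegative. Each light feature lies in $L$ with probability $1/2$, so \eqref{eq:light} gives
\[
\frac1{32}\sum_{y\text{ light}}r_y2^{-r_y}\le14 .
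\]
Together with \eqref{eq:heavy}, the total is at most $448+1$.
\end{proof}

The matching construction packs the same balls by means of a code.

\begin{proposition}\label{prop:hamming}
For every $r\ge2$ there is a boolean binary model $M$ with $r(M)\le r$ and $|U(M)|\ge2^r/(4r)$.
\end{proposition}

\begin{proof}
Let $m=r-1$ and $b=\lceil\log_2(m+1)\rceil$. Take a $b\times m$ matrix over $\mathbb F_2$ with distinct nonzero columns, and let $C\subseteq\{0,1\}^m$ be its kernel. Distinct words of $C$ are at distance at least three, and $|C|\ge2^{m-b}\ge2^m/(2m)\ge2^r/(4r)$.

The model has $m$ features forming an \emph{address} $a$, and one feature $y_c$ for each $c\in C$. Define
\[
M(a,y)=\begin{cases}
y_a&\text{if }a\in C,\\
(a_1+\dots+a_m)\bmod2&\text{otherwise.}
\end{cases}
\]
Every $y_c$ is useful.

Let $e$ have address $a$, and let $B$ be a minimal contrastive set at $e$ that contains $y_c$. Since $M(e^B)\ne M(e^{B\setminus\{y_c\}})$, the address of $e^B$ is $c$. Thus $B$ properly contains the set $A$ of address features on which $a$ and $c$ differ. By minimality, $M(e^{A'})=M(e)$ for every $A'\subseteq A$.

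Suppose that $A$ has two distinct members $x$ and $x'$. The entities $e^{A\setminus\{x\}}$ and $e^{A\setminus\{x,x'\}}$ have addresses at distance one and two from $c$. Neither address is in $C$, and their parities differ. The two entities then have different classes, a contradiction.

So $c$ is within distance one of $a$, and at most one codeword has this property. By Lemma~\ref{lem:dual}, $|\Rel(e)|\le m+1$.
\end{proof}

For instance, $r=32$ gives a model with at least $2^{26}$ useful features in which no prediction has more than $32$ relevant ones. We can now give the answer for all domain sizes and numbers of classes.

\begin{theorem}[Useful versus relevant features]\label{thm:all}
For $q,k,r\ge2$, let $u(q,k,r)$ be the largest number of useful features of a $k$-class model whose domains have size $q$ and whose predictions each have at most $r$ relevant features. Then
\[
\frac14\cdot\frac{2^r}{r}\le u(2,2,r)\le449\cdot\frac{2^r}{r},
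\]
and, whenever $(q,k)\ne(2,2)$,
\[
\frac13\,q^{r-1}\le u(q,k,r)\le50\,q^{r-1}.
\]
\end{theorem}

\begin{proof}
The expression $t2^{-t}$ is nonincreasing on the positive integers. So the first line follows from Theorem~\ref{thm:packing} and Proposition~\ref{prop:hamming}.

For the second upper bound, relabel each class by an independent uniform bit. A useful feature stays useful with probability at least $1/2$, so some relabelling $g$ of $M$ has $|U(g)|\ge|U(M)|/2$. The set $\Pi(e)$ determines $M(e)$, and hence $g(e)$. By Lemma~\ref{lem:expand}, $g$ has degree at most $r$. Theorem~\ref{thm:chs} gives $|U(g)|\le14\cdot2^{r-1}$ if $q=2$, and Theorem~\ref{thm:val} gives $|U(g)|\le25q^{r-1}$ if $q\ge3$.

For the lower bound, use an address $a\in\mathbb Z_q^{r-1}$ and a feature $y_a$ for each address. Let $s(a)$ be the sum of the coordinates of $a$ modulo $q$.
\begin{itemize}
\item If $q\ge3$, output $s(a)$ when $s(a)\in\{0,1\}$, and the bit $[y_a\ne0]$ otherwise.
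\item If $q=2$ and $k\ge3$, output $2$ when $s(a)=1$, and $y_a$ otherwise.
\end{itemize}
In both models every address feature is necessary at every entity. Once the address $a$ is fixed, only $y_a$ can affect the class. So each prediction has at most $r$ relevant features. The number of useful features $y_a$ is $(q-2)q^{r-2}$ in the first model and $2^{r-2}$ in the second. Both numbers are at least $q^{r-1}/3$.
\end{proof}

\begin{corollary}
Every boolean binary model with $u\ge2$ useful features makes a prediction with at least $\log_2u+\log_2\log_2u-O(1)$ relevant features. This is optimal up to the additive constant.
\end{corollary}

\begin{proof}
With $r=r(M)\ge1$, Theorem~\ref{thm:packing} gives $r\ge\log_2u+\log_2r-\log_2449$. In particular $r\ge\log_2u-O(1)$, and substituting this back gives the bound. Optimality follows from Proposition~\ref{prop:hamming}.
\end{proof}

\section{Conclusions}\label{sec:conc}

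The equivalence in \cite{cc} between being useful and being relevant somewhere has a sharp quantitative form. If every prediction has at most $r$ relevant features, the largest possible number of useful ones is $\Theta(2^r/r)$ for boolean binary models, and $\Theta(q^{r-1})$ in the other cases with $q$-valued features. We did not optimize the constants. When $r$ is a power of two, Proposition~\ref{prop:hamming} uses a perfect code with $2^{r-1}/r$ words, and we do not know whether this is asymptotically optimal.

On the algorithmic side, relevancy is NP-complete for OBDDs and polynomial at logarithmic width. Necessity takes linear time for all binary decision diagrams and for d-DNNFs. Usefulness for FBDDs and d-DNNFs remains as hard as testing their equivalence \cite{cc}. For FBDDs that test has a randomized polynomial-time algorithm \cite{bcw}, but we have not found a deterministic one for either class.

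\end{document}
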